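\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\beps}{\bm{\epsilon}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cv}{\mathcal{C}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\SO}{\mathbf{SO}}

\begin{document}

\title{Inversion-Free Formation Control: a Local Law that Converges from Every Strictly Convex Planar Embedding}
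\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Element-based formation control treats a team of agents as an elastic body, but does not keep this body from folding through itself. This paper gives a feedback law that prevents folding and has no deadlock. The agents are single-integrator points in the plane, and the target is any triangulation with a strictly convex outline. From every configuration in which the same triangles are positively oriented and the outline is strictly convex, the team converges exponentially to a rigid motion of the target. No triangle degenerates and no two agents collide. The law needs no communication, memory or common frame. Interior agents sense their mesh neighbors, and boundary agents sense two agents on each side along the outline. Safety also holds when the outline is steered through strictly convex shapes of bounded size at bounded speed. The guaranteed clearance is explicit, but can be exponentially small in the number of agents. We also prove that, on a twelve-agent mesh with fixed boundary, no locally Lipschitz static feedback is both inversion-free and convergent from all configurations, even if it is centralized. In particular, every stable Laplacian law degenerates an element of this mesh from some embedded start.
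\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{formation} controller should bring the agents to a prescribed shape and keep them apart on the way, using only what each agent can measure~\cite{oh}. The two goals are hard to combine. A term added to avoid collisions can balance the term that produces convergence, and the team then stops short of its target.

Laplacian-based laws converge globally~\cite{lin,zhao}, but do not protect the transient. Fathian \emph{et al.}~\cite{fathian} add an avoidance rule to such a law, and remark that they know no distributed, communication-free avoidance strategy that guarantees convergence to the formation. Among rigidity-based laws, separation of all pairs can be certified when the initial error is small~\cite{zelazo}. For large errors, separation of \emph{adjacent} agents has been obtained on triangulated Laman graphs~\cite{chen,mehdifar} and recently, with communication, on trees~\cite{bautista}. These graphs have at most $2N-3$ edges on $N$ agents. A triangulated body with even one interior agent has more.

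Cao and Xie~\cite{cao} connect the two families by viewing the formation as an elastic body made of simplicial elements, each with a deformation gradient $\F_e$. Their gradient laws converge globally for translation and scaling. For the two laws that need no common frame, they prove local convergence. Their viewpoint suggests a safety requirement that they do not impose, namely the condition $\det\F_e>0$ of continuum mechanics. With a convex outline, this condition on single elements keeps \emph{all} pairs of agents apart.

Inversion-free motions are known to exist in the plane. The embeddings of a triangulation with fixed convex boundary form a Euclidean space~\cite{bch}; see also~\cite{luo}. Floater and Gotsman~\cite{fg} construct paths in this space from the barycentric embedding theorem of Tutte and Floater~\cite{tutte,floater}. Their method solves a linear system over the whole mesh at every instant. The question here is whether the agents can produce such a motion by themselves.

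We show that they can. Each interior agent evaluates an energy that becomes infinite when the agent reaches the boundary of the convex hull of its neighbors. The gradient of this energy sets the direction of motion, and its \emph{value} sets the speed. The interior agent with the largest energy is then the fastest, and slower neighbors cannot undo its progress. The main contributions, all for single-integrator point agents in the plane, are as follows.
\begin{enumerate}
\item For a steered, strictly convex outline, we give a neighbor-only law that is inversion-free from every embedded start. It converges exponentially when the outline is at rest. Suitable gains accommodate either speed limits or arbitrary bounded disturbances (Theorem~\ref{thm:lead}).
\item With a boundary law that also senses second neighbors along the outline, a leaderless team reaches its rigid target from every embedding with a strictly convex outline, without inversion or collision (Theorem~\ref{thm:free}).
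\item We exhibit a mesh on which no globally convergent, locally Lipschitz static law is inversion-free (Theorem~\ref{thm:no}). We also show that every elastic density vanishing exactly on rotations fails for some positive element weights (Proposition~\ref{prop:elastic}).
\end{enumerate}

Several ingredients are borrowed. The local energy is a weighted form of Owen's empirical likelihood~\cite{owen}; likelihood maximization was used to define barycentric coordinates in~\cite{chang}. Maximum principles are standard in consensus~\cite{moreau}. The boundary law combines angle feedback on a ring, as in~\cite{ring}, with the parallel edge motions of crystalline flow~\cite{angenent}. A convexity-preserving law that shrinks a polygon to a point appears in~\cite{smith}. To our knowledge, the speed rule, the maximum principle it produces, and the three theorems are new.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:design} constructs the controller. Section~\ref{sec:theory} presents the results, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

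\emph{Notations:} Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean norm. The determinant with columns $\x,\y\in\R^2$ is $\det[\x,\y]$. In the proofs, $c$ and $C$ are positive constants that may change from line to line.

\section{Problem Formulation}\label{sec:problem}
Consider $N$ agents with positions $\p_i\in\R^2$ and dynamics
\begin{equation}\label{eq:dyn}
\dot\p_i=\uu_i,\qquad i=1,\dots,N.
\end{equation}
Let $\p\in\R^{2N}$ be the configuration, $\q$ the reference configuration, and $\mathcal E$ a set of triangular elements.

\begin{assumption}[Convex Reference]\label{ass}
At $\q$, the elements form a triangulation of a strictly convex polygon. Every agent is a vertex of the triangulation, and the agents on the boundary are exactly the corners of the polygon.
\end{assumption}

This covers every triangulation of the convex hull of a point set with no three hull points collinear. In particular, it covers the Delaunay triangulation of such a set.

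The boundary agents $\B=\{1,\dots,m\}$ are numbered counterclockwise. The interior agents form the set $\I$, with $n=|\I|\geq1$; if there are none, only the boundary law below is needed. Let $\Nb_i$ be the set of agents that share an element with $i$. Order each element $e=(e_0,e_1,e_2)$ counterclockwise at $\q$, and define
\begin{equation*}
\mathbf S_e(\p)=[\p_{e_1}-\p_{e_0},\,\p_{e_2}-\p_{e_0}],\quad a_e(\p)=\tfrac12\det\mathbf S_e(\p).
\end{equation*}
The deformation gradient of~\cite{cao} is $\F_e=\mathbf S_e(\p)\mathbf S_e(\q)^{-1}$, so $\det\F_e=a_e(\p)/a_e(\q)$.

Let $\Cv$ be the set of boundary configurations $\p_\B$ that form a strictly convex counterclockwise polygon, called the \emph{outline}. The \emph{embedded} configurations are
\begin{equation}
\X=\{\p\mid \p_\B\in\Cv,\ \det\F_e>0\ \ \forall e\in\mathcal E\}.
\end{equation}
A law is \emph{inversion-free} if every solution that starts in $\X$ stays in $\X$. The objective is an inversion-free law that drives every point of $\X$ to
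\begin{equation*}
\mathcal M_{\mathrm{TR}}=\{\p\mid\p_i=\mathbf R\q_i+\bb\ \ \forall i,\ \mathbf R\in\SO(2),\ \bb\in\R^2\}.
\end{equation*}
For a given outline, no larger set of initial conditions is possible, since outside $\X$ some element is already degenerate or inverted.

By \emph{weights} we mean numbers $w_{ij}>0$, for $i\in\I$ and $j\in\Nb_i$, with $\sum_jw_{ij}=1$. By the discrete maximum principle, the equations
\begin{equation}\label{eq:bary}
\sum\nolimits_{j\in\Nb_i}w_{ij}(\p_j-\p_i)=\mathbf 0,\qquad i\in\I,
\end{equation}
have a unique solution $\mathbf h(w,\p_\B)$ with boundary $\p_\B$.

\begin{lemma}\label{lem:tutte}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item If $\p\in\X$, each interior agent lies in the interior of the convex hull of its neighbors.
\item For all weights $w$ and all $\p_\B\in\Cv$, the configuration $\mathbf h(w,\p_\B)$ belongs to $\X$, and its elements triangulate the polygon $\p_\B$.
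\end{enumerate}
\end{lemma}
\begin{proof}
1) Otherwise the nonzero vectors $\p_j-\p_i$ lie in a closed half-plane, where they have polar angles in an interval of length $\pi$. Positivity of the areas makes these angles strictly increase around the closed cycle of neighbors, which is impossible.

2) We use Floater's theorem~\cite{floater}. Suppose that a piecewise linear map of a triangulated polygon satisfies \eqref{eq:bary} and sends the boundary homeomorphically onto the boundary of a convex region. Then it is injective, provided that no interior edge joining two boundary vertices is mapped into the boundary of that region. Strict convexity ensures this last condition. By injectivity, adjacent elements have nonzero areas of the same sign. The areas sum to the area of the outline, so all are positive.
\end{proof}

\section{Inversion-Free Controller Design}\label{sec:design}
\subsection{Local Energy}
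By Lemma~\ref{lem:tutte}, we can fix reference weights $\omega_{ij}$ such that $\q=\mathbf h(\omega,\q_\B)$. Let $\underline\omega\leq1/3$ be the smallest of them. For $\p\in\X$ and $i\in\I$, put $\x_{ij}=\p_j-\p_i$ and
\begin{equation}\label{eq:E}
E_i(\p)=\max_{\bxi}\sum_{j\in\Nb_i}\omega_{ij}\log(1+\bxi^\top\x_{ij}),
\end{equation}
where $\bxi\in\R^2$ ranges over the set on which all the logarithms are defined. The choice $\bxi=\mathbf0$ shows that $E_i\geq0$. We call $\rho_i=\sqrt{E_i}$ the \emph{strain} of agent $i$, and set
\begin{equation*}
\beta(\rho)=\rho^2/\underline\omega+\rho\sqrt{2/\underline\omega}.
\end{equation*}

\begin{lemma}\label{lem:E}
The maximizer $\bxi_i$ in \eqref{eq:E} is unique and smooth on $\X$. It vanishes exactly when $E_i=0$. Define
\begin{equation}\label{eq:w}
w_{ij}(\p)=\omega_{ij}/(1+\bxi_i^\top\x_{ij}).
\end{equation}
Then the following hold.
\begin{enumerate}
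\item The $w_{ij}(\p)$ are weights, and $\p=\mathbf h(w(\p),\p_\B)$.
\item $\nabla_{\p_i}E_i=-\bxi_i$, and $\nabla_{\p_j}E_i=w_{ij}\bxi_i$ for $j\in\Nb_i$.
\item $|\log(w_{ij}/\omega_{ij})|\leq\beta(\rho_i)$.
\item $\rho_i\leq\|\bxi_i\|\max_j\|\x_{ij}\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit the index $i$. By Lemma~\ref{lem:tutte}, the domain of the objective is a bounded open polygon. The objective has a negative definite Hessian and tends to $-\infty$ at the boundary. Hence the maximizer exists and is unique, and it is smooth by the implicit function theorem. Uniqueness gives $E=0\Leftrightarrow\bxi=\mathbf0$.

Put $\tau_j=\bxi^\top\x_j$. Stationarity reads $\sum_jw_j\x_j=\mathbf0$. Thus $\sum_jw_j\tau_j=0$ and $1=\sum_jw_j(1+\tau_j)=\sum_jw_j$, which proves 1). The envelope theorem gives $\nabla_{\x_j}E=w_j\bxi$, and 2) follows.

With $y_j=\log(w_j/\omega_j)$, we have
\begin{equation}\label{eq:KL}
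E=\sum\nolimits_j\omega_j\log\frac{\omega_j}{w_j}=\sum\nolimits_j\omega_j(e^{y_j}-1-y_j).
\end{equation}
For all real $y$, $e^y-1-y\geq y^2/(2+|y|)$. For $y\geq0$ this follows from the Taylor series, and for $y<0$ from $\tanh(|y|/2)\leq|y|/2$. Hence $y_j^2\leq(2+|y_j|)E/\underline\omega$, which gives 3). Finally,
$E\leq\sum_j\omega_j\tau_j=\sum_jw_j(\tau_j+\tau_j^2)=\sum_jw_j\tau_j^2$, which gives 4).
\end{proof}

Lemmas~\ref{lem:tutte} and~\ref{lem:E} show that every $\p\in\X$ triangulates its outline. In particular, its agents are at distinct points.

\subsection{Controller Design}
\subsubsection{Interior agents}
A \emph{gain} is a $C^1$ function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi'>0$. Examples are $k_0\rho$ and $k_0\tanh\rho$ with $k_0>0$. Each $i\in\I$ applies
\begin{equation}\label{eq:law}
\uu_i=\phi(\rho_i)\,\frac{\bxi_i}{\|\bxi_i\|},
\end{equation}
with $\uu_i=\mathbf0$ if $\bxi_i=\mathbf0$.

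\begin{lemma}\label{lem:lip}
The law \eqref{eq:law} is locally Lipschitz on $\X$.
\end{lemma}
\begin{proof}
We keep the notation of the previous proof. Since $\sum_jw_j\tau_j=0$,
\begin{equation*}
E=\sum\nolimits_j\omega_j\Big(\log(1+\tau_j)-\frac{\tau_j}{1+\tau_j}\Big)=\bxi^\top\mathbf H\bxi,
\end{equation*}
where $\mathbf H=\sum_j\omega_j\x_j\x_j^\top\int_0^1s(1+s\tau_j)^{-2}ds$ is smooth and positive definite. So $v=\phi(\|\mathbf H^{1/2}\bxi\|)$ is locally Lipschitz, and locally $v\leq C\|\bxi\|$. For two nearby configurations with $\bxi,\bxi'\neq\mathbf0$,
\begin{equation*}
\|\uu-\uu'\|\leq|v-v'|+2v\|\bxi-\bxi'\|/\|\bxi\|.
\end{equation*}
If $\bxi$ or $\bxi'$ vanishes, then $\|\uu-\uu'\|=|v-v'|$.
\end{proof}

\subsubsection{Boundary agents}
The boundary agents may be steered as leaders. Otherwise they use the following law, with indices taken modulo $m$. Let $\ell_i$ and $\nn_i$ be the length and outward unit normal of the side from $\p_i$ to $\p_{i+1}$. Let $\kappa_i\in(0,\pi)$ be the exterior angle at $\p_i$, and let $\ell_i^*,\kappa_i^*$ be the values at $\q$. Define the errors
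\begin{equation*}
\epsilon_i=\cot\kappa_i^*-\cot\kappa_i,\qquad y_i=\ell_i-(\ell_i^*)^2/\ell_i,
\end{equation*}
and the symmetric $m\times m$ matrix $\A$ by
\begin{equation}\label{eq:A}
(\A\y)_i=\frac{y_{i+1}-y_i\cos\kappa_{i+1}}{\sin\kappa_{i+1}}+\frac{y_{i-1}-y_i\cos\kappa_i}{\sin\kappa_i}.
\end{equation}
With $\mathbf s=-\A\y$, agent $i\in\B$ applies the unique $\uu_i$ satisfying
\begin{equation}\label{eq:blaw}
\nn_{i-1}^\top\uu_i=s_{i-1}-\ell_{i-1}\epsilon_i,\qquad \nn_i^\top\uu_i=s_i-\ell_i\epsilon_i.
\end{equation}
The terms $\epsilon_i$ correct the angles. The terms $s_i$ move the sides parallel to themselves, and so correct the lengths without affecting the angles.

\subsection{Further Discussions}
By Lemma~\ref{lem:E}, along any motion in $\X$,
\begin{equation}\label{eq:key}
\dot E_i=-\bxi_i^\top\Big(\dot\p_i-\sum\nolimits_{j\in\Nb_i}w_{ij}\dot\p_j\Big).
\end{equation}
Since the weights sum to one, all the neighbors together have no more influence on $E_i$ than agent $i$ alone. Thus $E_i$ cannot increase if agent $i$ moves along $\bxi_i$ and is at least as fast as its neighbors. Moreover, $\bxi_i\neq\mathbf0$ whenever $E_i>0$, so a strained agent always has a direction of descent. These two facts give safety and convergence from the same function.

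For an agent with three neighbors, the energy has a closed form in the deformation gradients. If $\F_j$ belongs to the element at $i$ that does not contain $j$, then
\begin{equation*}
E_i=\log\sum\nolimits_j\omega_{ij}\det\F_j-\sum\nolimits_j\omega_{ij}\log\det\F_j .
\end{equation*}
In general, \eqref{eq:E} is a concave problem in two variables.

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Properties of Convergence}
For $\p\in\X$, let $\p^*=\mathbf h(\omega,\p_\B)\in\X$ be the target determined by the current outline. If $\p_\B$ is an affine image of $\q_\B$, then $\p^*$ is the same affine image of $\q$. The strains control both the distance to $\p^*$ and the distance to a collision.

\begin{lemma}\label{lem:area}
Let $\p\in\X$ have an outline of diameter at most $\Delta$. For all elements $e$ and all agents $i\neq j$,
\begin{align}
\big|\log\big(a_e(\p)/a_e(\p^*)\big)\big|&\leq2\sum\nolimits_{l\in\I}\beta(\rho_l),\label{eq:area}\\
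\|\p_i-\p_j\|&\geq2\min\nolimits_{e'} a_{e'}(\p)/\Delta,\label{eq:clear}\\
\|\p-\p^*\|&\leq C\Delta\max\nolimits_{l\in\I}\rho_l,\label{eq:err}
\end{align}
where $C$ depends only on the mesh and on $\omega$.
\end{lemma}
\begin{proof}
Fix $l\in\I$ and any weights for the other interior agents. Treat $\p_l=\z$ as a parameter and solve the other equations in \eqref{eq:bary}. This gives $\p_j=\cc_j+\varphi_j\z$, with $0\leq\varphi_j\leq1$ by the maximum principle. The matrix $\mathbf S_e$ is then a constant plus $\z$ times a fixed row vector, so $a_e$ is affine in $\z$.

For any positive row $(w_{lj})_j$, normalized or not, the remaining equation gives $\z=\sum_jw_{lj}\cc_j/\sum_jw_{lj}(1-\varphi_j)$. The denominator is nonzero because the solution is unique. Therefore
\begin{equation*}
a_e=\frac{\sum_j\alpha_jw_{lj}}{\sum_j(1-\varphi_j)w_{lj}},
\end{equation*}
with $\alpha_j$ independent of the row. By Lemma~\ref{lem:tutte}, this is positive for every positive row, so all $\alpha_j\geq0$. By Lemma~\ref{lem:E}, replacing $\omega_{lj}$ with $w_{lj}(\p)$ changes the numerator and the denominator by factors between $e^{-\beta(\rho_l)}$ and $e^{\beta(\rho_l)}$. Replacing the rows one at a time proves \eqref{eq:area}.

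The segment from $\p_i$ to $\p_j$ lies in the convex outline and begins in an element containing $i$. It cannot end before it reaches the opposite side of that element. Its length is thus at least an altitude of the element, which proves \eqref{eq:clear}.

The error $\tilde\p=\p-\p^*$ vanishes on $\B$, and for $l\in\I$,
\begin{equation*}
\tilde\p_l-\sum\nolimits_j\omega_{lj}\tilde\p_j=\sum\nolimits_j(w_{lj}-\omega_{lj})\x_{lj}.
\end{equation*}
By \eqref{eq:KL} and Pinsker's inequality, the right side has norm at most $\sqrt2\Delta\rho_l$. Inverting the fixed matrix on the left proves \eqref{eq:err}.
\end{proof}

The first theorem is proved in Appendix~\ref{app:lead}.

\begin{theorem}[Steered Outline]\label{thm:lead}
Let Assumption~\ref{ass} hold. Let $\p_\B:[0,\infty)\to\Cv$ be a $C^1$ motion with diameter at most $\Delta$ and speed
\begin{equation*}
\sigma(t):=\max\nolimits_{j\in\B}\|\dot\p_j(t)\|\leq\bar\sigma<\sup\phi.
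\end{equation*}
Let the interior agents follow \eqref{eq:law} from any $\p(0)\in\X$, and put $\bar\rho=\max\{\phi^{-1}(\bar\sigma),\max_i\rho_i(0)\}$.
\begin{enumerate}
\item The solution exists and stays in $\X$ for all $t\geq0$, so no two agents collide. For all $i\in\I$ and $e\in\mathcal E$,
\begin{gather*}
\rho_i(t)\leq\bar\rho,\qquad\|\uu_i(t)\|\leq\phi(\bar\rho),\\
a_e(\p(t))\geq e^{-2n\beta(\bar\rho)}\,a_e(\p^*(t)).
\end{gather*}
\item There are $C,\lambda>0$, depending only on the mesh, $\omega$, $\phi$, $\Delta$ and $\bar\rho$, such that for $0\leq t_0\leq t$,
\begin{equation*}
\|\p(t)-\p^*(t)\|\leq C\Big(e^{-\lambda(t-t_0)}+\sup_{[t_0,t]}\sigma\Big).
\end{equation*}
\item If $\phi(\rho)=k_0\rho e^{\rho^3}$ and $\p_\B\equiv\q_\B$, then
\begin{equation}\label{eq:uniform}
\|\p(t)-\q\|\leq Ce^{-\lambda t}\|\p(0)-\q\|,
\end{equation}
with $C,\lambda>0$ independent of $\p(0)$.
\item If $\phi(\rho)=k_0\rho e^{\rho^3}$, the solution stays in $\X$ for all time, with bounded strains, even when arbitrary bounded measurable disturbances are added to the interior velocities.
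\end{enumerate}
\end{theorem}

The interior agents do not need to know the velocities of the leaders. With $\phi=k_0\tanh\rho$, they respect the speed limit $k_0$, and any $k_0>\bar\sigma$ suffices however large the team is.

The second theorem solves the problem of Section~\ref{sec:problem}. It is proved in Appendix~\ref{app:free}.

\begin{theorem}[Leaderless Formation]\label{thm:free}
Let Assumption~\ref{ass} hold and let $\phi$ be an unbounded gain. Under \eqref{eq:law} and \eqref{eq:blaw}, every solution of \eqref{eq:dyn} that starts in $\X$ stays in $\X$ for all $t\geq0$ and converges exponentially to a point of $\mathcal M_{\mathrm{TR}}$, with constants that may depend on $\p(0)$. Moreover,
\begin{equation*}
\inf_{t\geq0}\min_e\det\F_e(t)>0,\quad\inf_{t\geq0}\min_{i\neq j}\|\p_i(t)-\p_j(t)\|>0.
\end{equation*}
\end{theorem}

\begin{remark}
The bound $\bar\rho$ on the strain does not grow with the size of the team. The clearance obtained from it through \eqref{eq:area} and \eqref{eq:clear} can be exponentially small in $n$, and so can our bound on the rate. An exponential loss of clearance also occurs for the centralized Floater--Gotsman motion~\cite{dibattista}. Agents of positive radius are covered only when the clearance exceeds their diameter.
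\end{remark}

\subsection{Features of Implementation}
\begin{lemma}[Coordinate-Free Implementation]
An interior agent $i$ can evaluate its input from the current relative positions of $\Nb_i$. A boundary agent $i$ can do so from those of $i\pm1$ and $i\pm2$. Each agent may use its own orthonormal frame, of either handedness.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:E}. By \eqref{eq:A}, $s_i$ involves only agents $i-1,\dots,i+2$, which gives the second. Now multiply the measurements by an orthogonal matrix $\mathbf Q$. The energy $E_i$, the lengths and the exterior angles are unchanged. The vector $\bxi_i$ and the outward normals are multiplied by $\mathbf Q$, the outward side being determined by convexity. Hence the computed input is $\mathbf Q\uu_i$.
\end{proof}

If $m=3$, every agent senses only agents with which it shares an element, as in~\cite{cao}. Also, $\p_\B\in\Cv$ then follows from positivity of the areas. In this case Theorem~\ref{thm:free} applies to \emph{every} configuration with all $\det\F_e>0$.

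\subsection{Connections with Existing Methods}\label{sec:con}
We next explain why these guarantees do not follow from the usual designs. Identify $\R^2$ with $\mathbb C$ and put $\varpi=e^{2\pi\mathrm i/3}$. The mesh $\mathcal T_r$ has agents $(l,k)$, where $l=0,\dots,r$ is the \emph{ring} and $k$ is taken modulo $3$. Ring $0$ is the boundary and is held at $\p_{0,k}=\varpi^k$. The elements are ring $r$ itself and, for $1\leq l\leq r$ and all $k$,
\begin{equation*}
\begin{aligned}
\text{type I:}&\quad\big((l-1,k+1),\,(l-1,k-1),\,(l,k)\big),\\
\text{type II:}&\quad\big((l-1,k),\,(l,k-1),\,(l,k+1)\big).
\end{aligned}
\end{equation*}
Consider the symmetric configurations
\begin{equation}\label{eq:sym}
\p_{l,k}=(-\zeta_1)\cdots(-\zeta_l)\,\varpi^k.
\end{equation}
Up to the factor $|\zeta_1\cdots\zeta_{l-1}|^2$, the two types have areas $\frac{\sqrt3}{4}(1-2\operatorname{Re}\zeta_l)$ and $\frac{\sqrt3}{4}(2\operatorname{Re}\zeta_l-|\zeta_l|^2)$. Thus \eqref{eq:sym} is embedded when every $\zeta_l$ lies in
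\begin{equation*}
\Lambda=\{\zeta\in\mathbb C\mid|\zeta|^2<2\operatorname{Re}\zeta<1\}.
\end{equation*}
This set contains points of every argument in $(-\pi/2,\pi/2)$. Let $\X_0\subset\R^{6r}$ be the set of interior positions for which the configuration is embedded. When the boundary is fixed in this way, $\p$ and $\q$ denote interior positions only.

\subsubsection{Connection to Laplacian-based and other globally convergent laws}
The following obstruction is proved in Appendix~\ref{app:no}. The feedback in it may be centralized and may use a global frame.

\begin{theorem}\label{thm:no}
Consider the twelve-agent mesh $\mathcal T_3$ with its boundary fixed. Let $\mathbf f:\R^{18}\to\R^{18}$ be locally Lipschitz, and suppose that $\dot\p=\mathbf f(\p)$ is inversion-free. Let $\mathcal Z$ be the subspace on which the nine interior agents coincide. Then the closure $\overline{\X_0}$ meets $\mathcal Z$, and there is $L$ such that every solution starting in $\overline{\X_0}$ satisfies
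\begin{equation}\label{eq:stuck}
\operatorname{dist}(\p(t),\mathcal Z)\leq e^{Lt}\operatorname{dist}(\p(0),\mathcal Z).
\end{equation}
Consequently, no $\q\in\X_0$ attracts all solutions, and \eqref{eq:uniform} cannot hold uniformly on $\X_0$.
\end{theorem}

An affine law that converges locally converges globally. Hence, on $\mathcal T_3$, every affine law that stabilizes $\q$ degenerates an element from some embedded start. This includes all stable Laplacian laws, with real, complex or matrix weights. It also includes the translation-invariant, scaling-invariant and Dirichlet laws of~\cite{cao} with the boundary held fixed. The theorem further shows that a law satisfying \eqref{eq:uniform} without inversion cannot extend to a Lipschitz field across the boundary of $\X_0$.

\subsubsection{Connection to elastic energies}
One might instead descend $V=\sum_e\gamma_e\Psi(\F_e)$, with a density that blows up as $\det\F\to0$. The convergence results of~\cite{cao} allow any positive element weights $\gamma_e$. In that generality, no density for rigid formations gives both safety and convergence.

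\begin{proposition}\label{prop:elastic}
Let $\Psi\geq0$ be continuous on $\{\det\F>0\}$ and vanish exactly on $\SO(2)$. On $\mathcal T_1$ with its boundary fixed, there are a reference $\q$, positive $\gamma_e$, and a nonempty open set $\mathcal U\subset\X_0$ such that no continuous path in $\X_0$ with nonincreasing $V$ starts in $\mathcal U$ and converges to $\q$.
\end{proposition}
\begin{proof}
Let $\alpha$ be the area of the inner element $e_\circ$ divided by that of the outline. By compactness, there is $\eta\in(1/4,1)$ such that $\alpha\geq\eta$ forces each inner agent to lie within distance $1/2$ of a corner. Choose $\varrho\in(\sqrt\eta,1)$, and set $\q_{1,k}=\varrho\varpi^{k-1}$ and $\hat\p_{1,k}=\varrho\varpi^{k+1}$. These are \eqref{eq:sym} with $\zeta_1=\varrho e^{\pm\pi\mathrm i/3}\in\Lambda$.

On a path from near $\hat\p$ to $\q$, each inner agent travels between two disjoint corner discs. So $\alpha=\eta$ at some time. There $\F_{e_\circ}$ lies in a fixed compact set of matrices of determinant $\eta/\varrho^2<1$, and hence $\Psi(\F_{e_\circ})\geq c>0$. At $\hat\p$, however, $\F_{e_\circ}$ is a rotation. Take $\gamma_{e_\circ}=1$ and the other $\gamma_e$ so small that $V(\hat\p)<c$. A small neighborhood of $\hat\p$ serves as $\mathcal U$.
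\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}
A planar triangulated formation of point agents with a strictly convex outline can reach its target from every embedded configuration, without inversion or collision, by static feedback of nearby relative positions. The mechanism is a maximum principle, obtained by letting the value of a local energy determine the speed. No linear law achieves this on all meshes.

We have not treated nonconvex outlines, and we do not know whether the boundary agents can dispense with their second neighbors. It would also be useful to find a local law with a polynomial clearance bound. In three dimensions, the second part of Lemma~\ref{lem:tutte} fails in general, although it holds for a restricted class of meshes~\cite{alexa}. General tetrahedral formations therefore need a different approach.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:lead}}\label{app:lead}
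By Lemma~\ref{lem:lip}, there is a unique maximal solution in $\X$. Put $v_i=\phi(\rho_i)=\|\uu_i\|$ and $\bar v=\max_{i\in\I}v_i$. These functions are locally Lipschitz in time. At almost every time, the derivative of a maximum of finitely many such functions equals the derivative of any one that attains it. Differential inequalities below hold almost everywhere.

\subsubsection{Safety}
Suppose that $v_i=\bar v>\bar\sigma$. Then $\|\dot\p_j\|\leq v_i$ for every agent $j$, and \eqref{eq:key} gives
\begin{equation*}
\dot E_i\leq-\|\bxi_i\|\Big(v_i-\sum\nolimits_jw_{ij}\|\dot\p_j\|\Big)\leq0.
\end{equation*}
So $\max\{\bar v,\bar\sigma\}$ is nonincreasing, and $\rho_i\leq\bar\rho$ for all $i$. The area bound follows from \eqref{eq:area}.

On a finite interval $[0,T]$, the continuous positive functions $a_e(\p^*(t))$ are bounded below by a positive constant, and all agents lie inside the outline. Bounded strains therefore confine the solution to a compact subset of $\X$ up to time $T$. Hence it exists for all time. This proves 1).

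\subsubsection{A weighted maximum}
We now allow disturbances, $\dot\p_i=\uu_i+\mathbf d_i$ for $i\in\I$, and put $\nu=\sigma+2\max_i\|\mathbf d_i\|$. If $v_i>0$, then \eqref{eq:key} gives $2\rho_i\dot\rho_i\leq-\|\bxi_i\|\Gamma_i$, where
\begin{equation*}
\Gamma_i=v_i-\sum\nolimits_{j\in\Nb_i\cap\I}w_{ij}v_j-\nu.
\end{equation*}
By part 4) of Lemma~\ref{lem:E}, if also $\Gamma_i\geq0$, then
\begin{equation}\label{eq:vdot}
\dot v_i\leq-\phi'(\rho_i)\,\Gamma_i/(2\Delta).
\end{equation}

Let $\delta_i$ be the graph distance from $i$ to $\B$, and let $D=\max_i\delta_i$. For $0<\mu\leq1/3$, define
\begin{equation*}
\psi_i=1-(\mu/2)^{\delta_i},\quad g=(\mu/2)^D,\quad M=\max_{i\in\I}\frac{v_i}{\psi_i}.
\end{equation*}
Then $\psi=0$ on $\B$ and $5/6\leq\psi<1$ on $\I$, so $\bar v\leq M\leq6\bar v/5$. Each $i\in\I$ has a neighbor at distance $\delta_i-1$. If all $w_{ij}\geq\mu$, it follows that
\begin{equation*}
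\sum\nolimits_jw_{ij}\psi_j\leq1-\mu(\mu/2)^{\delta_i-1}=\psi_i-(\mu/2)^{\delta_i}\leq\psi_i-g.
\end{equation*}
An agent $i$ attaining $M$ therefore has $\Gamma_i\geq gM-\nu$. By \eqref{eq:vdot}, whenever all $w_{ij}\geq\mu$, $M>0$ and $gM\geq2\nu$,
\begin{equation}\label{eq:Mdot}
\dot M\leq-\frac{g\,\phi'(\rho_i)}{4\Delta}\,M.
\end{equation}

\subsubsection{Convergence}
Without disturbances, statement 1) and Lemma~\ref{lem:E} allow the choice $\mu=\underline\omega e^{-\beta(\bar\rho)}$ for all time. Let $k_1=\min_{[0,\bar\rho]}\phi'$ and $\lambda=gk_1/(4\Delta)$. Then \eqref{eq:Mdot} gives
\begin{equation*}
M(t)\leq\max\Big\{e^{-\lambda(t-t_0)}M(t_0),\ \frac2g\sup_{[t_0,t]}\sigma\Big\}.
\end{equation*}
Since $M(t_0)\leq6\phi(\bar\rho)/5$ and $\rho_i\leq M/k_1$, statement 2) follows from \eqref{eq:err}.

\subsubsection{Uniformity and disturbances}
Let $\phi(\rho)=k_0\rho e^{\rho^3}$. Given $U>0$, define $r$ by $U=3\phi(r)$, and take $\mu=\underline\omega e^{-\beta(6r)}$. Then $\log(1/g)$ is a quadratic polynomial in $r$. Hence
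\begin{equation}\label{eq:g}
g\,e^{r^3}\geq c_0\,e^{r^3/2},
\end{equation}
with $c_0>0$ independent of $r$.

Suppose that $\bar v(t_0)\leq U$ and that $\nu\leq gU/4$ at all times. While $U/2\leq M\leq2U$, we have $\bar v\leq6\phi(r)\leq\phi(6r)$, so all $w_{ij}\geq\mu$. Also $gM\geq2\nu$. An agent attaining $M$ has $v_i\geq5U/12>\phi(r)$, so $\phi'(\rho_i)\geq k_0e^{r^3}$. By \eqref{eq:Mdot} and \eqref{eq:g},
\begin{equation*}
\dot M\leq-M/T(U),\quad T(U)=T_0e^{-r^3/2},\quad T_0=\frac{4\Delta}{k_0c_0}.
\end{equation*}
Since $M(t_0)\leq6U/5$ and $\log(12/5)<1$, we conclude that
\begin{equation}\label{eq:half}
\begin{aligned}
\bar v(t)&\leq6U/5&&\text{for }t\geq t_0,\\
\bar v(t)&\leq U/2&&\text{for }t\geq t_0+T(U),
\end{aligned}
\end{equation}
as long as the solution exists.

By \eqref{eq:g}, $gU\geq3k_0c_0r\to\infty$ as $U\to\infty$. For any bounded $\nu$, the hypotheses thus hold with $t_0=0$ and a large $U$. The strains are then bounded, and the continuation argument in the safety step proves 4).

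For 3), $\nu=0$, so \eqref{eq:half} applies at every level $U$. From $r\leq e^{r^3}$ we get $U\leq3k_0e^{2r^3}$, and hence
\begin{equation*}
T(U)\leq T_0\min\{1,(3k_0/U)^{1/4}\}.
\end{equation*}
Repeated halving gives $\bar v(t)\leq2^{1-(t-t_0)/T_0}\,\bar v(t_0)$. Applied to the levels $U=3k_02^l$, it also gives $\bar v\leq3k_0$ after the time $T_0\sum_{l\geq1}2^{-l/4}$, whatever $\p(0)$ is.

Now $\|\p-\q\|$ is bounded because the outline is fixed, and it is at most $C\bar v$ by \eqref{eq:err}. So $\|\p(t)-\q\|\leq C2^{-t/T_0}$ uniformly in $\p(0)$. This proves \eqref{eq:uniform} for $\p(0)$ outside a fixed small ball about $\q$. Inside the ball, Lemma~\ref{lem:lip} gives $\bar v(0)\leq C\|\p(0)-\q\|$, and \eqref{eq:uniform} follows from the halving estimate with $t_0=0$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:free}}\label{app:free}
The law \eqref{eq:blaw} is an autonomous smooth system on $\Cv$. We study its maximal solution. Constants may depend on $\p(0)$.

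\subsubsection{Kinematics}
Let $\mathbf t_i=(\cos\theta_i,\sin\theta_i)^\top$ be the unit tangent of side $i$, so that $\nn_i=(\sin\theta_i,-\cos\theta_i)^\top$. Differentiating $\p_{i+1}-\p_i=\ell_i\mathbf t_i$ gives
\begin{equation*}
\ell_i\dot\theta_i=\nn_i^\top(\uu_i-\uu_{i+1}),\qquad\dot\ell_i=\mathbf t_i^\top(\uu_{i+1}-\uu_i).
\end{equation*}
We also have
\begin{equation}\label{eq:t}
\mathbf t_i=\frac{\nn_{i+1}-\nn_i\cos\kappa_{i+1}}{\sin\kappa_{i+1}}=-\frac{\nn_{i-1}-\nn_i\cos\kappa_i}{\sin\kappa_i}.
\end{equation}
Substituting \eqref{eq:blaw} yields $\dot\theta_i=\epsilon_{i+1}-\epsilon_i$, and
\begin{equation}\label{eq:ring}
\dot\kappa_i=\epsilon_{i+1}-2\epsilon_i+\epsilon_{i-1},\qquad\dot\bell=-\A^2\y+\mathbf r,
\end{equation}
where
\begin{equation*}
r_i=-\epsilon_{i+1}\frac{\ell_{i+1}-\ell_i\cos\kappa_{i+1}}{\sin\kappa_{i+1}}-\epsilon_i\frac{\ell_{i-1}-\ell_i\cos\kappa_i}{\sin\kappa_i}.
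\end{equation*}

\subsubsection{Angles}
Let $W=\sum_i\int_{\kappa_i^*}^{\kappa_i}(\cot\kappa_i^*-\cot s)\,ds$. The integrands have derivative at least one, so
\begin{equation*}
\tfrac12\|\bm\kappa-\bm\kappa^*\|^2\leq W\leq\|\beps\|^2.
\end{equation*}
Both sets of angles sum to $2\pi$, so $\min_i\epsilon_i\leq0\leq\max_i\epsilon_i$. By the Cauchy--Schwarz inequality, $\|\beps\|^2\leq m^2\sum_i(\epsilon_{i+1}-\epsilon_i)^2$. Therefore
\begin{equation*}
\dot W=-\sum\nolimits_i(\epsilon_{i+1}-\epsilon_i)^2\leq-W/m^2.
\end{equation*}
Since $W\to\infty$ when an angle tends to $0$ or $\pi$, the angles stay in a compact subinterval of $(0,\pi)$. It follows that
\begin{equation}\label{eq:eps}
\|\beps(t)\|\leq Ce^{-t/(2m^2)},\qquad\|\mathbf r\|\leq C\|\beps\|\|\bell\|.
\end{equation}

\subsubsection{Bounds on the lengths}
Let $\K$ be the $m\times2$ matrix with rows $\nn_i^\top$. It has rank two, and $\A\K=\mathbf0$ by \eqref{eq:t}. The equation $\A\z=\mathbf0$ is a second-order recurrence, so its solution space has dimension at most two. Thus $\ker\A=\operatorname{range}\K$. Write $\y=\y^\perp+\K\bb$ with $\y^\perp$ orthogonal to $\ker\A$. As $\A$ has constant rank and the angles range over a compact set,
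\begin{equation*}
\|\y^\perp\|\leq C\|\A\y\|.
\end{equation*}
From $y_i\leq\ell_i$ we get $\nn_i^\top\bb\leq\|\bell\|+\|\y^\perp\|$ for all $i$. Some normal makes an angle of at most $\frac12\max_i\kappa_i$ with $\bb$, and this angle is bounded away from $\pi/2$. Hence
\begin{equation}\label{eq:y}
\|\bb\|+\|\y\|\leq C(\|\bell\|+\|\A\y\|).
\end{equation}

Let $G=\sum_i\int_{\ell_i^*}^{\ell_i}(s-(\ell_i^*)^2/s)\,ds$. Again the integrands have derivative at least one, so
\begin{equation}\label{eq:G}
\tfrac12\|\bell-\bell^*\|^2\leq G\leq\y^\top(\bell-\bell^*).
\end{equation}
By \eqref{eq:ring}--\eqref{eq:G} and Young's inequality,
\begin{equation}\label{eq:Gdot}
\begin{aligned}
\dot G&=-\|\A\y\|^2+\y^\top\mathbf r\\
&\leq-\tfrac12\|\A\y\|^2+C\|\beps\|(1+G).
\end{aligned}
\end{equation}
Since $\|\beps\|$ is integrable, Gronwall's inequality bounds $G$. As $G\to\infty$ when a length tends to $0$ or $\infty$, the lengths stay in a compact subinterval of $(0,\infty)$. The velocities are therefore bounded, and $\p_\B(t)$ exists in $\Cv$ for all $t\geq0$.

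\subsubsection{Convergence}
The polygon is closed, so $\K^\top\bell=\mathbf0$. The number $\|\K^\top\bell^*\|$ is a Lipschitz function of $\bm\kappa$ alone and vanishes at $\bm\kappa^*$. It is thus at most $C\|\beps\|$. Since $\bb$ is now bounded, \eqref{eq:G} gives
\begin{equation*}
\begin{aligned}
G&\leq(\y^\perp)^\top(\bell-\bell^*)-\bb^\top\K^\top\bell^*\\
&\leq C\|\A\y\|\sqrt G+C\|\beps\|.
\end{aligned}
\end{equation*}
So $G\leq C\|\A\y\|^2+C\|\beps\|$, and \eqref{eq:Gdot} gives $\dot G\leq-cG+C\|\beps\|$. Hence $G$, $\y$ and the boundary velocities decay exponentially. The outline converges exponentially to a polygon with the reference lengths and angles, which is a proper rigid motion of $\q_\B$.

Because $\phi$ is unbounded, Theorem~\ref{thm:lead} applies to this motion. The target $\p^*(t)$ converges exponentially to a point of $\mathcal M_{\mathrm{TR}}$. Statement 2), with $t_0=t/2$, shows that $\p(t)$ does too. The outline stays in a compact subset of $\Cv$, so the areas $a_e(\p^*(t))$ have a positive lower bound. Statement 1) and \eqref{eq:clear} give the two infima. \hfill$\square$

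\subsection{Proof of Theorem~\ref{thm:no}}\label{app:no}
Fix a point $\x$ inside the boundary triangle. Let $\cc\in\mathcal Z$ place all nine interior agents at $\x$, and let $\bb=\mathbf f(\cc)$. We show that $\bb\in\mathcal Z$.

\subsubsection{Embeddings near a collapsed configuration}
Call an element \emph{inner} if it has no boundary agent. Let $\mathcal S$ be the open set of $\z\in\R^{18}$ for which all inner elements have positive area and
\begin{equation}\label{eq:cone}
\det[\varpi^k-\x,\ \z_{1,k-1}-\z_{1,k+1}]>0\quad\text{for all }k.
\end{equation}
If $\z\in\mathcal S$, then $\cc+\varepsilon\z\in\X_0$ for small $\varepsilon>0$. Indeed, the inner areas are $\varepsilon^2a_e(\z)$. The outer areas of type I have positive limits. Those of type II equal $\varepsilon/2$ times the determinant in \eqref{eq:cone}, up to $O(\varepsilon^2)$.

Let $\alpha_k>0$ be the barycentric coordinates of $\x$. Since $\sum_k\alpha_k(\varpi^k-\x)=\mathbf0$, there is a real linear map $\mathbf T$ with $\mathbf T\varpi^k=\alpha_k(\varpi^k-\x)$ for all $k$, and $\det\mathbf T>0$. Apply $\mathbf T$ to the interior positions in \eqref{eq:sym}, with $\zeta_1,\zeta_2,\zeta_3\in\Lambda$. The result lies in $\mathcal S$, because the determinant in \eqref{eq:cone} equals $\sqrt3\,\alpha_k^{-1}\det\mathbf T\operatorname{Re}\zeta_1$. In particular, $\cc\in\overline{\X_0}$.

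The argument of $\zeta_1\cdots\zeta_l$ ranges over $(-l\pi/2,l\pi/2)$. So, as $\z$ ranges over $\mathcal S$, each edge of ring $3$ takes every direction, and each edge of ring $2$ takes every direction with at most one exception.

The solution starting at $\cc+\varepsilon\z$ is at $\cc+\varepsilon(\z+\tau\bb)+O(\varepsilon^2)$ at time $\varepsilon\tau$. It stays in $\X_0$. Letting $\varepsilon\to0$ gives
\begin{equation}\label{eq:ray}
a_e(\z+\tau\bb)\geq0
\end{equation}
for all inner $e$, all $\z\in\mathcal S$ and all $\tau\geq0$.

\subsubsection{All nine velocities agree}
Suppose that $\bb_i\neq\bb_j$ for two agents of ring $3$. Choose $\z\in\mathcal S$ and $\tau>0$ with $\z_i-\z_j=-\tau(\bb_i-\bb_j)$. The innermost element then has a singular shape matrix at $\z+\tau\bb$. Every singular matrix is a limit of matrices with negative determinant, and $\mathcal S$ is open. A small change of $\z$ therefore violates \eqref{eq:ray}. So $\bb$ has a common value $\bb_\circ$ on ring $3$.

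Suppose next that $\bb$ equals $\bb_\circ$ on ring $l\in\{3,2\}$. Each agent $h$ of ring $l-1$ belongs to an inner element $e=(h,i,j)$ of type II, with $i,j$ in ring $l$. For this element,
\begin{equation*}
a_e(\z+\tau\bb)=a_e(\z)+\tfrac\tau2\det[\bb_h-\bb_\circ,\ \z_i-\z_j].
\end{equation*}
Letting $\tau\to\infty$ in \eqref{eq:ray} shows that the determinant is nonnegative for every $\z\in\mathcal S$. The directions of $\z_i-\z_j$ are dense in the circle, so $\bb_h=\bb_\circ$. Applying this with $l=3$ and then $l=2$ proves $\bb\in\mathcal Z$. By continuity, the same holds for every $\x$ in the closed triangle.

\subsubsection{Conclusion}
The set $\overline{\X_0}$ is compact, and it is forward invariant by continuous dependence on initial conditions. Let $L$ be a Lipschitz constant of $\mathbf f$ on it. Let $\bm\Pi$ be the orthogonal projection onto $\mathcal Z$, which moves the nine agents to their centroid. For $\p\in\overline{\X_0}$, this centroid lies in the closed triangle. Hence $\bm\Pi\p\in\overline{\X_0}$ and $\mathbf f(\bm\Pi\p)\in\mathcal Z$, so
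\begin{equation*}
\begin{aligned}
\Big\|\frac{d}{dt}(\p-\bm\Pi\p)\Big\|&=\|(\mathbf I-\bm\Pi)(\mathbf f(\p)-\mathbf f(\bm\Pi\p))\|\\
&\leq L\|\p-\bm\Pi\p\|.
\end{aligned}
\end{equation*}
Gronwall's inequality gives \eqref{eq:stuck}. The solution from $\cc$ remains in $\mathcal Z$, which contains no point of $\X_0$. Solutions from $\cc+\varepsilon\z\in\X_0$ need arbitrarily long to approach $\q$ as $\varepsilon\to0$, which rules out a uniform estimate \eqref{eq:uniform}. \hfill$\square$

\end{document}
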